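# On Partitions, Exact Capacities, and an Approximation Scheme for Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Graph Partitioning problem asks for a cheapest way to cut a vertex-weighted graph into any number of pieces, none heavier than a given capacity. Johnson and Niemi gave a fully polynomial time approximation scheme for trees and raised the question of larger classes, such as series-parallel graphs. We give a deterministic polynomial time approximation scheme for every class of graphs that excludes a fixed minor. The capacity is never exceeded, and the vertex weights and edge values may be arbitrary non-negative integers written in binary. The proof shows that, after a small increase in cost, every partition can be assembled from one polynomial list of dynamic programming steps, and that large weights can be rounded without relaxing the capacity. We end by showing that, unless P = NP, the scheme can neither be made fully polynomial, even on series-parallel graphs, nor be extended to all graphs.

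## 1. Introduction

Consider an undirected graph $G=(V,E)$ on $n$ vertices, with a non-negative integer *weight* $w(v)$ for each vertex, a non-negative integer *value* $p(e)$ for each edge, and a *capacity* $B\ge\max_v w(v)$. We extend such functions to sets by summation. A partition $\Pi$ of $V$ is *feasible* if each class has weight at most $B$. Write $\delta(A)$ for the edges with exactly one end in $A$, $\delta(\Pi)$ for the edges joining different classes, and $p(\Pi)=p(\delta(\Pi))$. The Graph Partitioning problem is to find a feasible partition of least value $P^*$. The number of classes is unrestricted.

The problem models the division of a circuit or network into modules of limited size. Lukes [19] solved it for trees in pseudo-polynomial time. Johnson and Niemi [14] obtained a fully polynomial time approximation scheme for trees, proved strong NP-completeness in general, and proposed the study of the classes in between.

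For general graphs, logarithmic ratios are known: $O(\log n)$ with a relaxed capacity [8], and $O(\log B)$ for unit weights [17]. On planar graphs more is known about special cases. The case $B=2w(V)/3$ is the balanced cut problem, for which Garg, Saran and Vazirani [11] obtained ratio 2 with small weights. Fox, Klein and Mozes [9] gave an approximation scheme for two-way cuts that violates the balance slightly. The case $B=1$ is the multiway cut problem, for which Bateni, Hajiaghayi, Klein and Mathieu [2] gave a planar scheme. We know of no published scheme for the full problem that respects the capacity, even on series-parallel graphs. Our main result supplies one on every proper minor-closed class.

**Theorem 1.** *Fix $t$. There is a deterministic algorithm which, given $0<\varepsilon\le1$ and an instance of Graph Partitioning whose graph has no $K_t$ minor, finds a feasible partition of value at most $(1+\varepsilon)P^*$. Its running time is $n^{O(1/\varepsilon^2)}$ times a polynomial in the input length, with constants depending on $t$.*

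From now on we omit polynomial factors in the input length from running times.

In Section 2 we describe a dynamic program that searches over many decompositions of a graph at once. It needs a short list of separators, each meeting few classes of the unknown solution.

In Section 3 we find such separators in planar and almost-embeddable graphs. They consist of paths on which the class seldom changes, and of dual paths that we pay to cut. The payment is modelled on Mitchell's guillotine subdivisions [20] and the related fences of [10]. Layering by dual distance is familiar from Klein's work [16], and the recursion adapts the tripod argument of [21, 6].

In Section 4 we pass to minor-free graphs, which are trees of almost-embeddable pieces. The difficulty is that a loss of $\varepsilon$ at each level of the tree would accumulate. We make the loss at a crossing proportional to the number of bits needed to name it, so that the losses telescope.

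In Section 5 we deal with large weights and complete the proof. Section 6 gives the complexity results that limit further improvement.

## 2. Plans and the Dynamic Program

A *frame* is a pair $(C,X)$ of disjoint vertex sets. We think of $C$ as undecided and of $X$ as its decided boundary. An edge is *live* in the frame if it has one end in $C$ and the other in $C\cup X$.

A *move* consists of:

- a frame $(C,X)$, its *head*, and a set $P\subseteq C$;
- zero or more frames $(C_i,X_i)$, its *tails*, such that $C$ is the disjoint union of $P$ and the $C_i$, and each $X_i\subseteq X\cup P$;
- a partition $\pi$ of $X\cup P$, whose number of classes is the *width* of the move.

Any of these sets may be empty. The move *abandons* an edge if, for some $i$, one end is in $C_i$ and the other is in $(C\cup X)\setminus(C_i\cup X_i)$. Each live edge of the head is therefore of exactly one of three kinds: it is live in exactly one tail, it is abandoned, or it has both ends in $X\cup P$.

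A *plan* for a frame is a finite rooted tree of moves. The root has that frame as its head, and each move has one child for each tail, with that tail as head. A plan *agrees with* $\Pi$ if every $\pi$ in it is the restriction of $\Pi$. Intersecting all the sets in a plan with a fixed vertex set gives another plan. This *restriction* preserves agreement with $\Pi$ and abandons no new edge.

Sections 3 and 4 prove the following.

**Theorem 2.** *Fix $t$. Given $0<\varepsilon\le1$ and a $K_t$-minor-free graph with edge values, one can construct in time $n^{O(1/\varepsilon)}$ a list of moves of width $O(1/\varepsilon)$ with the following property. For every partition $\Pi$ of $V$ into connected sets, some plan for $(V,\emptyset)$ made of listed moves agrees with $\Pi$ and abandons edges of total value at most $\varepsilon\,p(\Pi)$.*

We state the dynamic program in terms of rounded weights. A *type* consists of a *size* $s(v)\in\{0,1,2,\dots\}\cup\{\infty\}$ for each vertex, together with an integer bound $b$. A set $A$ *fits* the type if $s(A)\le b$.

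**Lemma 1.** *Suppose we are given a list of moves of width at most $k$, and $y$ types with bounds at most $b$. Suppose that every class of some partition $\Pi$ fits a type, and that some plan for $(V,\emptyset)$ from the list agrees with $\Pi$ and abandons total value $z$. Then, in time polynomial in the length of the list and in $(y(b+1))^k$, we can find a partition of value at most $p(\Pi)+z$ in which every class fits a type.*

*Proof.* Discard every move that has a tail equal to its head. In a plan, such a move can be replaced by the subplan below that tail. In all other moves, $|C|+|C\cup X|$ decreases from the head to each tail, and we process them in increasing order of this quantity.

A *state* is a frame $(C,X)$, a partition of $X$, and a type for each class of that partition. An *entry* for the state is a partition of $C\cup X$ that induces the given one on $X$, and in which every class missing $X$ fits some type. Its *load* is the vector of sizes of $A\cap C$, for the classes $A$ meeting $X$, each measured in its own type. An entry also carries a *charge*, which is at least the value of the live edges it cuts. For each state and load we keep an entry of least charge.

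For each move, and each assignment of types to the classes of $\pi$, apply the following rules. Vectors that exceed a bound are discarded throughout.

(A) Start with the vector giving, for each class of $\pi$, the size of its part in $P$. Charge the abandoned edges, and the live edges inside $X\cup P$ that $\pi$ cuts.

(B) Scan the tails from left to right. For each, try every stored entry of the state induced on it, adding its load and charge. Keep the least charge for each resulting vector.

(C) Merge the chosen partitions along the classes of $\pi$. Drop the coordinates of classes that miss $X$, and store the result for the head.

These rules produce only valid entries, within the stated time.

Now give each class of $\Pi$ a type that it fits. We claim that for every frame $(C,X)$ of the plan, the state induced by $\Pi$ has an entry with two properties. Its load for a class $A$ of $\Pi$ is at most the size of $A\cap C$. Its charge is at most the value of the live edges that are cut by $\Pi$ or abandoned by the plan. This follows by induction from the leaves: the sets $P,C_1,C_2,\dots$ are disjoint, so no bound is exceeded, and the three kinds of live edge are disjoint, so no edge is charged twice. The claim for $(V,\emptyset)$ is the lemma. □

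## 3. Planar Graphs and Their Relatives

A graph $J$ is *$h$-almost-embeddable* if, after at most $h$ *apex* vertices are deleted, it is the union of a graph $J_0$ drawn on a surface of Euler genus $g\le h$ and at most $h$ pairwise disjoint graphs called *vortices*. Each vortex has its own closed disc on the surface, and these discs are disjoint. The drawing meets the disc only in vertices $x_1,\dots,x_q$, which lie in this order on its boundary and are exactly the vertices shared by $J_0$ and the vortex. The vortex has a path decomposition $W_1,\dots,W_q$ with $x_j\in W_j$ and $|W_j|\le h$.

For an edge set $Z$, let $J_Z$ be obtained by subdividing each edge of $Z$ once. We identify the new vertex with its edge. The next lemma uses *prices* $a(e)$, which will later record the edges cut by the unknown solution. The price of a path is the sum of the prices of its edges.

**Lemma 2.** *For each $h$ there is a constant $c$ for which the following holds. Given an $h$-almost-embedding of $J$ and non-negative integer values $p$ on $E(J_0)$, one can compute in polynomial time a family $\mathcal A$ of paths in $J_0$ and a family $\mathcal D$ of edge sets. For every $a:E(J_0)\to[0,1]$ and every $m\ge1$, there are*

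*(i) a set $Z\subseteq E(J_0)$ with $p(Z)\le \frac cm\sum_e a(e)p(e)$, and*

*(ii) a tree decomposition of $J_Z$ in which every bag is the union of at most $c$ vertices of $J$, at most $c$ members of $\mathcal D$, and the vertex sets of at most $c$ paths of $\mathcal A$, each of price at most $2m$.*

*Proof.* We proceed in five steps.

**(a) Hills and rings.** Call the vertices and edges of $J_0$ *real*. Add artificial vertices and edges so that the drawing is connected and cellular, and each vortex disc is a face bounded by a cycle. Inside each disc, draw a *rim* cycle through new vertices $x'_1,\dots,x'_q$, with extra vertices after $x'_q$ if $q<3$, and draw *spokes* $x_jx'_j$. All artificial edges have value and price 0.

Let $F$ be the set of faces. Using $p$ as length in the dual, let the *depth* $d(f)$ be the distance from a fixed root face to $f$. Choose a dual shortest path tree $T$ that uses no spoke. This is possible because a spoke can be bypassed at no cost through the face inside its rim.

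Let $\Gamma$ be the graph whose *nodes* are the vertices, edges and faces of the drawing, two nodes being adjacent when they are incident. It is connected and embeds in the same surface.

For each integer $i\ge1$, a *hill of level $i$* is a dual-connected component $H$ of $\{f:d(f)\ge i\}$. Any two hills are nested or disjoint. The set $F\setminus H$ is dual-connected too, since the $T$-path from a face outside $H$ to the root cannot enter $H$.

The *ring* $R(H)$ consists of the edges with exactly one side in $H$, together with their ends. The other nodes split into an inside $I(H)$ and an outside $O(H)$. The inside consists of $H$ and the vertices and edges incident only with faces in $H$, and the outside is defined in the same way from $F\setminus H$. Both sets are connected in $\Gamma$, no edge of $\Gamma$ joins them, and each is adjacent to every node of $R(H)$.

We count a ring once for each level at which its hill occurs. An edge $e$ with faces $f,f'$ then lies on exactly $|d(f)-d(f')|$ rings. This number is at most $p(e)$, with equality for edges of $T$. In particular, rings contain only real edges and vertices, and
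$$\sum_{\text{rings }R}a(R)\le\sum_e a(e)p(e). \tag{1}$$

A ring has even degrees, so it splits into edge-disjoint cycles. There are at most $g+1$ of them. Indeed, sums of face boundaries form a subspace of codimension $g$ in the binary cycle space. Since $H$ and $F\setminus H$ are dual-connected, the only non-zero such sum contained in the ring is the ring itself. Hence the ring has cycle rank at most $g+1$.

Fix such a splitting for each of the at most $2|F|$ distinct hills. Let $\mathcal A$ consist of all subpaths of these cycles. Let $\mathcal D$ consist of the sets of real edges on paths of $T$. Neither family depends on $a$ or $m$, and the rest of the proof need not be algorithmic.

Call a ring *rich* if its price is at least $m$, and *poor* otherwise. Cut each cycle of a rich ring $R$ greedily into consecutive *arcs* of price at most $2m$, all but the last having price at least $m$. This gives at most $a(R)/m+g+1\le(g+2)a(R)/m$ arcs. By (1), the total number of arcs is at most
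$$\frac{g+2}{m}\sum_e a(e)p(e). \tag{2}$$
We regard an arc, with its edges and vertices, as a connected set of nodes.

**(b) Splitting at poor rings.** Let $\mathcal H$ consist of $F$ and the hills with poor rings. Fix $H\in\mathcal H$, and let $H_1,H_2,\dots$ be its maximal proper subsets in $\mathcal H$. Call the faces of $H\setminus\bigcup_jH_j$ *ordinary*. Form $\Gamma_H$ by contracting each $I(H_j)$ to a node $z_j$, and $O(H)$ to a node $r$. If $H=F$, let $r$ be the root face.

It suffices to find a tree decomposition of each $\Gamma_H$. In its bags we then replace $z_j$ by $R(H_j)$ and, if $H\ne F$, replace $r$ by $R(H)$. This is legitimate because each of these nodes is adjacent to its whole ring. Each ring separates its inside from its outside, so the resulting decompositions can be joined at bags containing the rings, giving a decomposition of $\Gamma$.

Define a spanning tree of $\Gamma_H$, rooted at $r$, by choosing parents as follows.

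- The parent of an ordinary face other than $r$ is the first edge on its $T$-path to the root.
- The parent of a vertex or edge is an incident face of least depth. For an edge of $T$, take the face nearer the root of $T$. If the chosen face lies outside $H$, read it as $r$.
- The parent of $z_j$ is any edge of $R(H_j)$.

The face chosen in the second rule is not in any $H_j$. Otherwise all the faces incident with the node would lie in $H_j$, and the node would have been contracted. Thus every path to $r$, after at most two initial nodes, follows $T$ through ordinary faces. We call these *root paths*. Vertices and the nodes $z_j$ are leaves of the tree.

Call an edge *tight* if it belongs to $T$ and both its faces are ordinary. A root path contains at most two edges that are not tight.

A tight edge $e$ lies on exactly $p(e)$ rings. Let $H'$ be the hill of one of them. It contains one ordinary face and misses another. Hence $H'\notin\mathcal H$, and $H$ is the smallest member of $\mathcal H$ containing $H'$. So the ring is rich, and it determines $H$. Each $H_j$ is inside $H'$ or disjoint from it, so no node of this ring is contracted in $\Gamma_H$.

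**(c) The recursion.** The graph $\Gamma_H$ has Euler genus at most $g$. By the tree-cotree decomposition [7], there is a set $Q_0$, consisting of $r$ and at most $2g$ root paths, whose contraction makes $\Gamma_H$ planar. (These paths, with at most $g$ further edges, cut the surface of a cellular embedding into a disc.)

We work with tuples $(C;Q_1,Q_2,Q_3)$ of disjoint node sets in which $C$ is connected, $r\notin C$, and all outside neighbors of $C$ lie in $Q_1\cup Q_2\cup Q_3$. We also require the following graph $M$ to be planar: take $\Gamma_H[C]$, add a triangle $q_1q_2q_3$, and join $q_i$ to each node of $C$ that has a neighbor in $Q_i$. We begin with $(C;Q_0,\emptyset,\emptyset)$ for each component $C$ of $\Gamma_H-Q_0$.

Given a tuple, we define a *leg* for each $x\in C$. Follow the root path from $x$ to the first node $y$ that either has a neighbor outside $C$, or is a tight edge on an arc not contained in $C$. The part before $y$ is the *shaft*. In the first case the leg ends at $y$. In the second, it continues from $y$ along that arc, within $C$, to a node with a neighbor outside $C$. Color $x$ with an index $i$ such that its leg has a neighbor in $Q_i$. Give $q_i$ color $i$.

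Since $C$ is connected, $q_1q_2q_3$ bounds a face in any plane drawing of $M$. Extend $M$ to a simple plane triangulation $M^+$, keeping this face. A face has an odd number of edges with end colors $\{1,2\}$ exactly when it has all three colors. So the number of three-colored faces is even, and there is one besides $q_1q_2q_3$. At least one of its corners lies in $C$.

Let $Q$ be the union of the legs of those corners that lie in $C$. In $M^+$, the set $Q$ is non-empty, connected, and adjacent to each $q_i$. Each component $C'$ of $\Gamma_H[C]-Q$ is adjacent to $Q$. It cannot also have neighbors in all of $Q_1,Q_2,Q_3$, for then $M^+$ would have a $K_5$ minor. If it misses $Q_3$, say, we continue with $(C';Q_1,Q_2,Q)$. The planarity requirement holds because the new auxiliary graph is a subgraph of $M^+$ with $Q$ contracted.

The bags $Q_1\cup Q_2\cup Q_3\cup Q$, arranged as in the recursion below a root bag $Q_0$, form a tree decomposition of $\Gamma_H$.

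**(d) The cost.** Let $Z$ consist of the real tight edges on the paths of $Q_0$ and on the shafts of the chosen legs, over all $H\in\mathcal H$. Each $e\in Z$ charges one unit to each of the $p(e)$ arcs containing it.

One root path charges an arc at most once, since its tight edges cross disjoint ranges of levels. By (b), an arc is charged for only one $H$. If it is charged by $Q_0$, it is contained in no set $C$ and is never charged again. If it is charged by a shaft in $C$, then it is contained in $C$, by the stopping rule. It meets $Q$, so it is contained in no later set of the recursion. Hence each arc is charged at most $2g+3$ times, and (2) gives (i).

It follows also that an arc contains at most $2g+3$ edges of $Z$. A poor ring contains none.

**(e) Returning to $J$.** We treat the vortices much as in [13]. Assign a connected set of nodes of $\Gamma$ to each non-apex vertex of $J_Z$. A subdivision vertex $e\in Z$ receives $\{e\}$. An original vertex $v$ receives:

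- itself and its incident real edges outside $Z$, if $v\in J_0$;
- the segment of the rim through those $x'_j$ with $v\in W_j$, if $v$ is in a vortex;
- the spoke $x_jx'_j$, if $v=x_j$.

Adjacent vertices receive sets that intersect or are adjacent. Replace each bag by the vertices whose sets meet it, and add the apex vertices. The result is a tree decomposition of $J_Z$.

It remains to check the form of the bags. A bag of $\Gamma_H$ contains boundedly many contracted nodes, since these can occur only at the ends of root paths. Each is replaced by at most $g+1$ cycles of price less than $m$. Thus a bag of $\Gamma$ is a union of boundedly many sets of three kinds.

1. A single node. It contributes at most $h+2$ vertices, or one edge of $Z$. A single edge of $Z$ is a member of $\mathcal D$.
2. A segment of a root path whose real tight edges all lie in $Z$. These edges form a member of $\mathcal D$. The only other contributing nodes are at most one vertex, two non-tight edges, and two rim edges per vortex. Here we use the facts that $T$ has no spokes and that a dual path visits the face inside a rim at most once.
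3. Part or all of a cycle of a ring, of price at most $2m$. It contributes the vertices of a path in $\mathcal A$, at most two further vertices, and at most $2g+3$ edges of $Z$.

This proves (ii). □

## 4. Graphs with an Excluded Minor

We now prove Theorem 2. The *torso* of a bag in a tree decomposition is the subgraph it induces, with its intersection with each neighboring bag made into a clique. We use the structure theorem of Robertson and Seymour [22] in its algorithmic form [5]:

*For each $t$ there is an $h$ such that every $K_t$-minor-free graph has a tree decomposition with $h$-almost-embeddable torsos, in which neighboring bags share at most $h$ vertices. The decomposition and the almost-embeddings can be found in polynomial time.*

Root this decomposition. For a tree node $\tau$, let $V_\tau$ be its bag, $J_\tau$ its torso, and $S_\tau$ its intersection with the parent bag (empty at the root). Let $U_\tau$ be the set of vertices outside $S_\tau$ that occur in the subtree of $\tau$. Let $E_\tau$ be the set of edges with an end in $U_\tau$.

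The sets $E_\sigma$, for the children $\sigma$ of $\tau$, are disjoint subsets of $E_\tau$. We say that $\tau$ *owns* the remaining edges of $E_\tau$. Each edge of $G$ has one owner.

Let $n_\tau$ be the number of tree nodes in the subtree of $\tau$. At most one child $\sigma$ has $n_\sigma>n_\tau/2$. Put $S^*_\tau=S_\tau\cup S_\sigma$ if there is such a child, and $S^*_\tau=S_\tau$ otherwise. Call a child $\sigma$ *attached* if $S_\sigma\not\subseteq S^*_\tau$. Every attached child has $n_\sigma\le n_\tau/2$.

Choose a positive integer $L=O(\log n)$ such that $2^L$ is at least $n^2$ and at least the number of tree nodes. With $c$ from Lemma 2, set
$$m=\lceil c\,h^2(1+4h^2)/\varepsilon\rceil.$$

**Values and prices.** For an attached child $\sigma$ and distinct $u,v\in S_\sigma$, let $\lambda_\sigma(u,v)$ be the minimum value of a $u$–$v$ cut in the graph $(U_\sigma\cup S_\sigma,E_\sigma)$. Give each edge $uv$ of $J_\tau$ a value and a *code length*:
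$$p_\tau(uv)=p^{\rm own}_\tau(uv)+\sum_\sigma\lambda_\sigma(u,v),\qquad 
\ell(uv)=\min\Big\{L,\ \min_\sigma\big\lceil\log_2(n_\tau/n_\sigma)\big\rceil\Big\}.$$
Here $\sigma$ ranges over the attached children with $u,v\in S_\sigma$. The term $p^{\rm own}_\tau(uv)$ is $p(uv)$ if $\tau$ owns such an edge, and 0 otherwise. We have $\ell\ge1$, and in each torso
$$\sum_e2^{-\ell(e)}\le n^22^{-L}+h^2\sum_\sigma n_\sigma/n_\tau\le1+h^2. \tag{3}$$

Now fix a partition $\Pi$ into connected sets. It will be used only in the analysis. A class that meets $V_\tau$ is *old* at $\tau$ if it meets $S_\tau$, and *new* otherwise. A new class, being connected, lies within $U_\tau$. Thus a class is new only at the highest node whose bag it meets. Define
$$a_\tau(uv)=\begin{cases}0&\text{if $u,v$ are in the same class,}\\ \ell(uv)/L&\text{if they are in different old classes,}\\ 1&\text{otherwise.}\end{cases}$$
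We claim that
$$\sum_\tau\sum_e a_\tau(e)p_\tau(e)\le(1+4h^2)\,p(\Pi). \tag{4}$$

The owned edges contribute at most $p(\Pi)$. Consider next a term $\lambda_\sigma(u,v)$ with $u$ in a new class $A$ and $v\notin A$. It is at most $p(\delta(A)\cap E_\sigma)$. Summing over pairs and children gives at most $h^2p(\delta(A))$. Each class is new only once, so these terms total at most $2h^2p(\Pi)$.

If $u,v$ lie in different old classes, then $\lambda_\sigma(u,v)\le p(\delta(\Pi)\cap E_\sigma)$ and $a_\tau(uv)\le 2\log_2(n_\tau/n_\sigma)/L$. For a fixed edge of $G$, the nodes $\sigma$ whose sets $E_\sigma$ contain it lie on one path from the root. The corresponding logarithms therefore sum to at most $L$. So these terms also total at most $2h^2p(\Pi)$, which proves (4).

Apply Lemma 2 to each torso, with $p_\tau$, $a_\tau$ and $m$, and add $S^*_\tau$ to every bag. By (4), the resulting sets $Z_\tau$ satisfy
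$$h^2\sum_\tau p_\tau(Z_\tau)\le\varepsilon\,p(\Pi). \tag{5}$$

**Listing the partitioned bags.** There are polynomially many possible bags. We must also list the partitions that $\Pi$ can induce on them.

Take a path of price at most $2m$. The edges on it that join different classes have total code length at most $2mL$. By (3),
$$\sum_{D\subseteq E(J_\tau)}2^{-\ell(D)}=\prod_e\big(1+2^{-\ell(e)}\big)\le \exp(1+h^2).$$
Hence only $O(2^{2mL})$ edge sets have code length at most $2mL$. They can be listed by adding one edge at a time.

Such a set divides the path into at most $2mL+1$ runs. At most $2m+1$ runs lie in new classes, since each of them ends the path or is followed by an edge of price 1. Name an old class by a vertex of $S_\tau$, and a new class by any of its vertices. There are then at most $(h+1)^{2mL+1}n^{2m+1}$ ways to name the runs.

It follows that a bag meets $O(m)$ classes. Moreover, in time $n^{O(m)}$ and without knowing $\Pi$, we can list partitioned bags with $O(m)$ classes that include all those that can arise.

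**A plan for the torso.** Fix $\tau$, and write $J,Z,S^*$ for $J_\tau,Z_\tau,S^*_\tau$. We turn bags into moves in the manner of [3]. A *region* of a bag $\beta$ is the vertex set $C$ of a component of $J$ after the vertices and edges in $\beta$ are deleted. Its frame is $(C,X)$, where $X$ consists of the vertices outside $C$ joined to $C$ by an edge not in $\beta$.

The first move has head $(V_\tau\setminus S^*,S^*)$. It uses any bag $\beta$, sets $P=(\beta\cap V_\tau)\setminus S^*$, and takes the frames of the regions of $\beta$ as tails.

To continue from a region $C$ of $\beta$, let $C^+$ be the component of $J_Z-\beta$ containing $C$. Let $\beta'$ be the bag nearest to $\beta$ that meets $C^+$. Each outside neighbor of $C^+$ lies in $\beta$ and in some bag meeting $C^+$, and hence lies in $\beta'$. So $X\subseteq\beta'$, and $C\setminus\beta'$ is a union of regions of $\beta'$, whose boundaries lie in $X\cup(C\cap\beta')$. Take $P=C\cap\beta'$, and take the frames of these regions as tails. The process ends because the sets $C^+$ shrink.

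In every move we let $\pi$ be the restriction of $\Pi$. Each move is determined by at most two partitioned bags and a region, so all candidates can be listed in time $n^{O(m)}$. Every frame $(C,X)$ of this plan has the property that
$$\text{every edge of $J$ from $C$ to $V_\tau\setminus(C\cup X)$ belongs to $Z$.} \tag{6}$$

**Lifting the moves.** Let $\sigma$ be an attached child. The Gomory–Hu construction [12], applied to the terminal set $S_\sigma$, gives a map $\rho_\sigma:U_\sigma\cup S_\sigma\to S_\sigma$ that fixes $S_\sigma$. For all distinct terminals $u,v$, some minimum $u$–$v$ cut separates $\rho_\sigma^{-1}(u)$ from $\rho_\sigma^{-1}(v)$. The edges of $E_\sigma$ between these two sets therefore have value at most $\lambda_\sigma(u,v)$. For $Y\subseteq S_\sigma$, write $U_\sigma[Y]=U_\sigma\cap\rho_\sigma^{-1}(Y)$.

Put $\lambda_\sigma(u,u)=\infty$. For each real $\theta$, the relation $\lambda_\sigma(u,v)>\theta$ is an equivalence relation on $S_\sigma$. Call its classes *$\theta$-groups*, and call a set a *group* if it is a $\theta$-group for some $\theta$. Any two groups are nested or disjoint. The singletons and $S_\sigma$ itself are groups.

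For a torso frame $(C,X)$, let $Y_\sigma(C,X)$ be the union of the groups that meet $C$ and lie within $C\cup X$. This set contains $S_\sigma\cap C$. The *lift* of the frame is $(\hat C,X)$, where
$$\hat C=C\cup\bigcup_{\sigma\text{ attached}}U_\sigma\big[Y_\sigma(C,X)\big].$$

Consider a torso move, and put $Y=Y_\sigma(C,X)$ and $Y_i=Y_\sigma(C_i,X_i)$. Clearly $Y_i\subseteq Y$. The $Y_i$ are disjoint, since a group meeting $C_i$ cannot lie inside a group contained in $C_j\cup X_j$ for $j\ne i$. The remainder $Y_0=Y\setminus\bigcup_iY_i$ lies in $X\cup P$.

We lift the move by lifting its head and tails, keeping $P$ and $\pi$, and adding the tail $(U_\sigma[Y_0],Y_0)$ for each attached $\sigma$. This is a move in $G$, and its construction does not depend on $Z$.

We next bound what the lifted plan abandons. By (6), any owned edge that it abandons lies in $Z$. For an attached $\sigma$, let $\theta$ be the largest $\lambda_\sigma(u,v)$ with $u,v\in S_\sigma$ and $uv\in Z$. Set $\theta=-1$ if there is no such pair.

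Let $(C,X)$ be a frame of the torso plan, and let $u\in S_\sigma\cap C$. Since $S_\sigma$ is a clique of $J$, property (6) shows that the $\theta$-group of $u$ lies within $C\cup X$. Any other group containing $u$ is either inside this one or a union of $\theta$-groups. Hence $Y_\sigma(C,X)$ is a union of $\theta$-groups. The same is then true of all the sets $Y_0,Y_1,\dots$ of a move.

Suppose that $xy\in E_\sigma$ and that $\rho_\sigma(x),\rho_\sigma(y)$ lie in one $\theta$-group. If $x$ is in the undecided set of a tail of a lifted move, then both images lie in the corresponding $Y_i$ (possibly $Y_0$). So $y$ is in the undecided set or the boundary of the same tail, and the edge is not abandoned.

The remaining edges of $E_\sigma$ have total value at most $h^2\max(\theta,0)$, by the choice of $\rho_\sigma$. Summing over $\sigma$ and using the definition of $p_\tau$, we find that the lifted moves together abandon value at most $h^2p_\tau(Z_\tau)$.

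**Assembly.** We construct a plan for $(U_\tau,S_\tau)$ by induction up the tree. Its first move has $P=S^*_\tau\setminus S_\tau$. Its tails are $(U_\sigma,S_\sigma)$ for each unattached child, together with the lift of $(V_\tau\setminus S^*_\tau,S^*_\tau)$. This lift contains all of $U_\sigma$ for each attached child, so the move is legal and abandons nothing. There are boundedly many choices for its partition.

Below this move, place the plans of the unattached children and the lifted torso plan. Below each extra tail $(U_\sigma[Y_0],Y_0)$, place the plan for $(U_\sigma,S_\sigma)$ restricted to $\rho_\sigma^{-1}(Y_0)$.

At the root we obtain a plan for $(V,\emptyset)$ that agrees with $\Pi$. Restriction abandons no new edge, so by (5) the total value abandoned is at most $\varepsilon p(\Pi)$.

The list is built by the same induction. For $\tau$ it contains the possible first moves, the lifts of all candidate torso moves, and the lists of the unattached children. For each attached child $\sigma$, it also contains the restrictions of that child's moves to each of the at most $2^h$ sets $\rho_\sigma^{-1}(Y)$. A path from the root passes through at most $L$ attached children, so each move gives rise to at most $2^{hL}=n^{O(1)}$ restrictions. The final list has $n^{O(m)}$ moves of width $O(m)$. This proves Theorem 2. □

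## 5. Large Weights and the Approximation Scheme

With the single type $(w,B)$, Theorem 2 and Lemma 1 already give a scheme that runs in time $(n(B+1))^{O(1/\varepsilon)}$. Ordinary rounding does not remove the dependence on $B$, since a class may have no room for any rounding error.

We create room by cutting a loosely attached vertex away from each class. The firmly attached vertices are not rounded at all, because only polynomially many sets of them can occur. This count is a relative of the bound on near-minimum cuts in [15]. Nothing in the following lemma requires an excluded minor.

**Lemma 3.** *For any instance and any $0<\varepsilon\le1$, one can list in time $n^{O(1/\varepsilon)}$ types with bounds at most $n^2$ such that*

*(i) every set that fits a type has weight at most $B$, and*

*(ii) some partition of value at most $(1+2\varepsilon)P^*$ consists of connected sets that each fit a type.*

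*Proof.* Let $\lambda(u,v)$ be the minimum value of a $u$–$v$ cut in $G$, with $\lambda(u,u)=\infty$. For each vertex $u$, and each finite positive number $x$ of the form $\lambda(u,v)$, let $S(u,x)=\{v:\lambda(u,v)\ge x\}$. A *core* is the empty set, a singleton, or a set $A\cap S(u,x)$ with $p(\delta(A))\le x/\varepsilon$.

We first count the cores of the last kind, for fixed $u$ and $x$. Suppose they shatter a set $Y\subseteq S(u,x)$ with $|Y|\ge2$; that is, every subset of $Y$ is the intersection of $Y$ with one of them. Separating any two vertices of $Y$ costs at least $x$.

The theorem of Lovász and Cherkassky [18] gives a fractional packing of paths between distinct vertices of $Y$, within the capacities $p$. Its total amount is half the sum, over $y\in Y$, of the minimum value of a cut between $y$ and $Y\setminus\{y\}$. This is at least $|Y|x/2$. A random bipartition of $Y$ separates half of this amount in expectation, so some bipartition needs a cut of value at least $|Y|x/4$. Hence $|Y|\le4/\varepsilon$.

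By Sauer's lemma [23], there are at most $(n+1)^{4/\varepsilon}$ such cores. To list them, decide the vertices of $S(u,x)$ one at a time, testing with a minimum cut computation whether the decisions so far can be extended.

For each core $K$ with $w(K)\le B$, and each $q$ that is zero or a vertex weight, we define a type $[K,q]$. For $q>0$ it is given by
$$s(v)=\begin{cases}0&v\in K,\\ \lceil n\,w(v)/q\rceil&v\notin K,\ w(v)\le q,\\ \infty&\text{otherwise,}\end{cases}
\qquad b=\min\Big\{n^2,\ \Big\lfloor\frac{n(B-w(K))}{q}\Big\rfloor\Big\}.$$
For $q=0$, take the middle size and the bound to be 0. A set that fits $[K,q]$ has weight at most $w(K)+qb/n\le B$, which proves (i).

Conversely, a set $A'\supseteq K$ fits $[K,q]$ whenever $w(A')\le B-q$ and every vertex of $A'\setminus K$ has weight at most $q$. This is immediate for $q=0$. For $q>0$, each vertex of $A'$ has size at most $n$, and rounding up adds at most $n$ in total.

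Now let $A$ be a class of an optimal partition, and let $u$ be a heaviest vertex of $A$. Put
$$S=\{v:\lambda(u,v)>\varepsilon\,p(\delta(A))\},\qquad K=A\cap S.$$
Either $S=\{u\}$, or $S=S(u,x)$ for some $x>\varepsilon p(\delta(A))$. In both cases $K$ is a core. If $A=K$, then $A$ fits $[K,0]$.

Otherwise, let $v$ be a heaviest vertex of $A\setminus K$, and put $q=w(v)$. A minimum $u$–$v$ cut has value at most $\varepsilon p(\delta(A))$, so it leaves all of $S$ on the side of $u$. Split $A$ along this cut. The part containing $u$ contains $K$ and has lost $v$, so it fits $[K,q]$. The other part is disjoint from $K$ and has lost $u$, whose weight is at least $q$, so it fits $[\emptyset,q]$.

These splits add at most $\varepsilon\sum_Ap(\delta(A))=2\varepsilon P^*$ to the value. Replacing each class by its connected components proves (ii). □

*Proof of Theorem 1.* Run the algorithm of Lemma 1 on the moves of Theorem 2 and the types of Lemma 3. The result is feasible, and its value is at most $(1+\varepsilon)(1+2\varepsilon)P^*\le(1+5\varepsilon)P^*$. There are $n^{O(1/\varepsilon)}$ moves and types, and the width is $O(1/\varepsilon)$, so the time is $n^{O(1/\varepsilon^2)}$. Finally, replace $\varepsilon$ by $\varepsilon/5$. □

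## 6. Concluding Remarks

The scheme for trees in [14] is fully polynomial, whereas ours has $1/\varepsilon$ in the exponent. Under standard assumptions this difference is unavoidable, already on series-parallel graphs. We use the list form of the $k$-SUM problem.

**$k$-SUM**

INSTANCE: Lists $L_1,\dots,L_k$ of integers, and an integer $Q$.

QUESTION: Can one number be chosen from each list so that their sum is $Q$?

With $k$ part of the input this contains SUBSET SUM, and so is NP-hard. With $k$ as a parameter it is W[1]-hard (see [1]).

**Theorem 3.** *On series-parallel graphs with unit edge values and binary vertex weights, Graph Partitioning has no fully polynomial time approximation scheme unless P = NP. Unless FPT = W[1], it has no scheme whose running time is a computable function of $\varepsilon$ times a fixed polynomial in the input length.*

*Proof.* By translating each list and adjusting $Q$, we may assume that each list has the form $0=a_0<a_1<\dots<a_r$. Lists with $r=0$ can be discarded. Let $M$ be the sum of the largest numbers in the lists. We may assume $0\le Q\le M$, since otherwise the answer is no.

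Join two vertices $u$ and $v$ by $k$ internally disjoint paths, one for each list. The internal vertices of a path have weights $a_1-a_0,\dots,a_r-a_{r-1}$, in order from $u$. Set
$$B=M+1,\qquad w(u)=B-Q,\qquad w(v)=B-(M-Q).$$

Since $w(u)+w(v)>B$, every feasible partition cuts every path. A partition of value $k$ cuts each path once, and so chooses one number from each list. If these numbers sum to $Q'$, its two classes weigh $B+Q'-Q$ and $B+Q-Q'$. Hence $P^*=k$ if the answer is yes, and $P^*\ge k+1$ otherwise. A scheme run with $\varepsilon=1/(2k)$ distinguishes the two cases. □

The restriction on the graph cannot be dropped either.

**Theorem 4.** *If P ≠ NP, then Graph Partitioning has a polynomial time approximation scheme on a minor-closed class of graphs if and only if the class omits some graph.*

*Proof.* A minor-closed class that omits a graph excludes some $K_t$, so Theorem 1 applies. On the class of all graphs, give three terminals weight 1, give all other vertices weight 0, and set $B=1$. This is the three-terminal cut problem, which is MAX SNP-hard [4] and so has no scheme unless P = NP. □

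The constants inherited from the structure theorem make our algorithm a theoretical one. We do not know whether its exponent can be reduced from $O(1/\varepsilon^2)$ to the $O(1/\varepsilon)$ that we obtain for polynomially bounded weights. For such weights Theorem 3 does not apply, and we leave open whether $\varepsilon$ can then be removed from the exponent altogether.
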